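# DOES THE PRESSURE DETERMINE THE GAP? IDENTIFIABILITY AND STABILITY FOR THE REYNOLDS VARIATIONAL INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the gap of a bearing from the pressure in the two-dimensional Reynolds variational inequality. The true gap is smooth, it is known outside a compact part of the pressurized film, and the lateral pressure derivative is nonzero almost everywhere in the film. We prove that such a gap is always identifiable among bounded measurable gaps if and only if no skin friction line reverses its lateral direction. In that case the recovery from $H^1$ data is stable under pointwise bounds alone. The criterion fails for a generic gap with nonzero pressure. It holds for the aligned journal bearing, where we obtain Hölder stability with the optimal exponent $1/3$, up to a logarithm. Finally, we construct distinct smooth gaps that have the same pressure and agree near the boundary and the singular set.

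**Mathematics Subject Classification.** 35R30, 35J87, 76D08.

**Keywords and phrases.** Identifiability, inverse problem, lubrication, stability, variational inequality.

## 1. INTRODUCTION

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, $K=\{z\in H^1_0(\Omega)\mid z\ge0\}$ and $\mathbf e=(0,1)$. Two surfaces are separated by a gap of height $u>0$, and one of them slides in the direction $\mathbf e$. The pressure $y=y(u)\in K$ in the lubricant is the unique solution of

$$\int_\Omega (u^3\nabla y-u\,\mathbf e)\cdot\nabla(z-y)\,dx\ge0\quad\text{for all }z\in K.\tag{1.1}$$

Recovering $u$ from $y$ is the motivating application of Hintermüller [12]. He minimizes a Tikhonov functional, with $u$ frozen on a set containing the singular set $S_o=\{\nabla y=0\}$. Whether the data determine the remaining values of $u$ is not examined there. We answer this question for a smooth gap that is unknown on a compact subset of the film $\Omega_+=\{y>0\}$.

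When the source term does not depend on the coefficient, identification leads to a linear transport equation along $\nabla y$; see [1, 14, 16]. Hölder estimates under a priori Sobolev bounds are proved in [3], and obstacle problems are treated in [13]. In (1.1) the gap enters the source as well, and the equation for $u$ is a nonlinear conservation law. It has long been solved numerically in elastohydrodynamics [7, 10], and optimality conditions for its least squares treatment appear in [2, 12]. The closest work we know is by El Gadari and Hajjam [8]. For Gümbel's cavitation model they compute different gaps with the same pressure, under a condition on its gradient. We are not aware of an earlier identifiability criterion or stability estimate for the gap in two dimensions.

The answer is governed by the vector field

$$b=\mathbf e-3u^2\nabla y.\tag{1.2}$$

The velocity at height $\zeta\in[0,u]$ is $2(1-\zeta/u)\mathbf e-6\zeta(u-\zeta)\nabla y$, and its $\zeta$-derivative at the resting surface is $-2b/u$. The integral curves of $b$ are therefore the *skin friction lines*. We say that a line *turns* if $b_1$ takes both signs on it.

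Suppose that $\partial_1y\ne0$ a.e. in the film, as is the case for every analytic gap. We show that uniqueness among bounded measurable gaps holds exactly when no line turns (Th. 3.3). In that case $H^1$-convergence of the pressures forces $L^2$-convergence of the gaps, under fixed pointwise bounds and without any a priori regularity. A turning line, in contrast, carries arbitrarily shallow dents that leave the pressure unchanged. This happens for an open dense set of gaps with nonzero pressure (Th. 3.5).

Gaps $u(x_2)$ on a rectangle, which include the journal bearing of [12, Ex. 5.3.1], have no turning lines. For them we prove an estimate of order $\delta^{1/3}\log(1/\delta)$ in terms of the $H^1$ pressure error $\delta$, and the exponent cannot be increased (Th. 4.2). Among continuous gaps, non-uniqueness requires lines trapped in a compact set (Th. 5.1). It does occur, even in $C^\infty$ and away from $S_o$ (Th. 5.2).

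Several tools are borrowed. The quantity $q$ below is a relative flux in the sense of Dafermos [6]. Passing to a stream function is familiar from initial data identification for convex conservation laws [5], and taking minima of classical solutions is standard for Hamilton–Jacobi equations.

Section 2 rewrites the problem in terms of the flux, and Section 3 proves the criterion. Section 4 deals with the journal bearing, and Section 5 with regular gaps.

We write $|\cdot|_S$ for the norm of a space $S$, with $|z|_{H^1_0}=|\nabla z|_{L^2}$, and $\nabla^\perp=(-\partial_2,\partial_1)$. *Vertical* means parallel to $\mathbf e$. Throughout, $u\in C^\infty(\bar\Omega)$ is positive and $y=y(u)$. By standard theory [15], $y\in C(\bar\Omega)\cap C^1(\Omega)\cap C^\infty(\Omega_+)$. We fix arbitrary constants $0<\underline m<\min u$ and $\overline m>\max u$, and for compact $Q\subset\Omega_+$ we put

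$$U=\{v\in L^\infty(\Omega)\mid \underline m\le v\le\overline m\},\qquad U(Q)=\{v\in U\mid v=u\text{ a.e. in }\Omega\setminus Q\}.$$

Constants $c,C>0$ may depend on $\Omega,u,Q,\underline m,\overline m$, but not on $v$.

## 2. REFORMULATION IN TERMS OF THE FLUX

Let $J(v,\xi)=v\mathbf e-v^3\xi$. By (1.1), $\operatorname{div}J(v,\nabla y(v))\ge0$ in $\Omega$, with equality on open sets where $y(v)$ is bounded away from zero. For $v\in U$ define $W=W_v=J(v,\nabla y)-J(u,\nabla y)$, extended by zero outside $\Omega$. Direct calculation gives

$$W=a\,b-q\,\mathbf e,\qquad a=\frac{v^3-u^3}{3u^2},\qquad q=\frac{(v-u)^2(v+2u)}{3u^2}\ge c\,(v-u)^2.\tag{2.1}$$

Consequently, wherever $W=\nabla^\perp\psi$,

$$\partial_1\psi=ab_2-q,\qquad \partial_2\psi=-ab_1,\qquad b\cdot\nabla\psi=-b_1q.\tag{2.2}$$

**Lemma 2.1.** *Let $v\in U$ and $\delta=|y(v)-y|_{H^1_0}$.*

(a) *We have $\underline m^3\delta^2\le\int_\Omega W\cdot\nabla(y(v)-y)\,dx$. In particular, $\operatorname{div}W=0$ implies $y(v)=y$.*

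(b) *For every compact $Q'\subset\Omega_+$, we have $y(v)\ge c$ on $Q'$ if $\delta$ is small enough.*

(c) *Let $R$ be an open square containing $\bar\Omega$. If $v\in U(Q)$ and $\delta$ is small enough, then $W=\nabla^\perp\psi+E$ in $R$, with $\psi\in H^1_0(R)$ and $|E|_{L^2}\le C\delta$.*

*Proof.* (a) Test each of the two variational inequalities with the solution of the other, and add.

(b) For $x^0\in Q'$, the function $w=y(x^0)-y(v)$ satisfies $\operatorname{div}(v^3\nabla w+v\mathbf e)\ge0$. The local maximum principle [11, Th. 8.17] gives, for small $\rho$,

$$\sup_{B_\rho(x^0)}w\le C\big(\rho^{-1}|w^+|_{L^2(B_{2\rho}(x^0))}+\rho\big)\le C(\rho+\delta/\rho).$$

Choose first $\rho$ and then $\delta$ small.

(c) Let $E=\nabla\chi$, with $\int_R\chi\,dx=0$, be the projection of $W$ onto the gradients in $L^2(R)^2$. Since $R$ is simply connected, $W-E=\nabla^\perp\psi$ with $\psi\in H^1_0(R)$. Take $\eta\in C_c^\infty(\Omega_+)$ with $\eta=1$ near $Q$. By (b), both fluxes are divergence free near $\operatorname{supp}\eta$. Hence

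$$|E|_{L^2}^2=\int W\cdot\nabla(\eta\chi)\,dx=\int v^3\nabla(y(v)-y)\cdot\nabla(\eta\chi)\,dx\le C\delta|E|_{L^2}.\qquad\square$$

In $\Omega_+$, the equation $\operatorname{div}J(v,\nabla y)=0$ for the unknown $v$ has the characteristic system

$$\dot x=\mathbf e-3v^2\nabla y,\qquad \dot v=v^3\Delta y.\tag{2.3}$$

Smooth non-characteristic Cauchy data determine a locally unique smooth solution. For $v=u$, the characteristics project onto the skin friction lines.

Let $\gamma$ be a compact embedded arc of a nonconstant line. Smooth data that are $C^1$-close to $u$ on a transversal through its initial point then give a solution in a fixed neighbourhood of $\gamma$. This solution depends smoothly on parameters, and it equals $u$ on every line whose datum is unchanged.

## 3. A NECESSARY AND SUFFICIENT CONDITION

Let $D\subset\Omega_+$ be open. By a *line in $D$* we mean a maximal integral curve of $b|_D$.

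### 3.1. Lines that do not turn

The next lemma does not assume that $a$ and $q$ come from a gap, so it also applies to weak limits. It places no restriction on the zeros of $b$.

**Lemma 3.1.** *Suppose that no line in $D$ turns. Let $a,q\in L^\infty(\mathbb R^2)$ vanish outside a compact set $Q\subset D$, with $q\ge0$ and $\operatorname{div}(ab-q\mathbf e)=0$. Then $ab=q\mathbf e$ a.e.*

*Proof.* Write $ab-q\mathbf e=\nabla^\perp\psi$, where $\psi$ is Lipschitz, compactly supported, and locally constant outside $Q$. Then (2.2) holds. Let a subscript $r$ denote mollification at scale $r$. Since $b$ is smooth, $b\cdot\nabla\psi_r=-b_1q_r+O(r)$ locally uniformly in $D$. Integrating along a line and letting $r\to0$, we find:

$(*)$ If a line is traversed in a direction in which $x_1$ is non-increasing, then $\psi$ is non-decreasing along it.

By hypothesis every line has such a direction.

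The function $F(s)=\max_{x_2}\psi(s,x_2)$ is Lipschitz and compactly supported. Fix $s$, and let $Z$ be the set of maximizers of $\psi$ on $\{x_1=s\}$. We claim that

$$F(s-h)\ge F(s)-Ch^2\quad\text{for all sufficiently small }h>0.\tag{3.1}$$

If $Z$ contains a point outside $Q$, this holds because $\psi$ is constant near that point. If $Z$ contains a zero $x^0\in Q$ of $b$, then (2.2) gives $\partial_1\psi\le C|x-x^0|$ a.e. near $x^0$, and (3.1) follows by integration.

Otherwise $Z$ is a compact subset of $Q$ on which $b\neq0$. Start at a point of $Z$ and follow its line as in $(*)$. While the line stays in $\{x_1=s\}$, it stays in $Z$ and moves vertically with speed bounded below. This cannot continue forever, because $Z$ is bounded. So the line enters $\{x_1<s\}$, and $(*)$ gives $F(s-h)\ge F(s)$ for small $h$. This proves (3.1).

It follows that $F'\le0$ a.e. Since $F$ has compact support, $F=0$, and so $\psi\le0$.

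The functions $-\psi(-x)$, $b(-x)$, $a(-x)$, $q(-x)$ also satisfy (2.2), and the lines of $b(-x)$ do not turn. The same argument therefore gives $\psi\ge0$. $\square$

### 3.2. Lines that turn

**Lemma 3.2.** *Suppose that a line in $D$ turns. Then there is a compact set $Q\subset D$ such that, for every small $\varepsilon>0$, some $v\in U(Q)$ satisfies*

$$y(v)=y,\qquad 0<|v-u|_{L^\infty}\le C\varepsilon.$$

*The gap $v$ is piecewise smooth, with jumps contained in three smooth curves.*

*Proof.* Choose a compact embedded arc of the line on which $b_1$ takes both signs. Near it, introduce coordinates $(t,s)\in[0,T]\times[-\sigma,\sigma]$ in which $b=\partial_t$ and the arc is $\{s=0\}$. For small $|\varepsilon|$, let $v_\varepsilon$ solve $\operatorname{div}J(v_\varepsilon,\nabla y)=0$ in this box, with $v_\varepsilon=u+\varepsilon$ on $\{t=0\}$. Then $v_\varepsilon=u+\varepsilon w+O(\varepsilon^2)$, where $\operatorname{div}(wb)=0$ and $w=1$ on $\{t=0\}$. In particular $w>0$.

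Let $\psi_\varepsilon$ be the stream function of $W_{v_\varepsilon}$ with $\psi_\varepsilon(0,0)=0$. By (2.1) and (2.2), $\partial_t\psi_\varepsilon=-\varepsilon^2b_1w^2/u+O(\varepsilon^3)$. Hence, in $C^1$,

$$\psi_\varepsilon=\varepsilon g(s)+\varepsilon^2\Theta(t,s)+O(\varepsilon^3),\qquad \partial_t\Theta=-b_1w^2/u.$$

Here $g(0)=0$, and $g'\ne0$ because $\nabla^\perp g=wb\neq0$.

The function $\Theta(\cdot,0)$ is not monotone. So there are $t_-<t_0<t_+$ and $\theta\in\mathbb R$ such that

$$\Theta(t_\pm,0)<\theta<\Theta(t_0,0),$$

or such that the reverse inequalities hold. Consider the first case. Decrease $\sigma$ so that $\Theta(t_\pm,s)<\theta$ for $|s|\le\sigma$, and let $Q=[t_-,t_+]\times[-\sigma,\sigma]$. For small $\varepsilon>0$, the function

$$\phi=\min\{\psi_\varepsilon,\psi_{-\varepsilon}\}-\varepsilon^2\theta=-\varepsilon|g(s)|+\varepsilon^2(\Theta-\theta)+O(\varepsilon^3)$$

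is negative on $\partial Q$ and positive at $(t_0,0)$.

On $Q\cap\{\phi>0\}$, put $v=v_\varepsilon$ where $\psi_\varepsilon\le\psi_{-\varepsilon}$, and $v=v_{-\varepsilon}$ on the remainder. Put $v=u$ everywhere else. Then $W_v=\nabla^\perp\phi^+$ a.e., with $\phi^+$ extended by zero outside $Q$. Lemma 2.1(a) gives $y(v)=y$, and $v\neq u$ on $\{\phi>0\}$ because $w>0$. The jumps lie on the level sets $\{\psi_{\pm\varepsilon}=\varepsilon^2\theta\}$ and $\{\psi_\varepsilon=\psi_{-\varepsilon}\}$, which are regular since $g'\ne0$.

In the second case, use the maximum of $\psi_{\pm\varepsilon}$ and the set $\{\phi<0\}$. $\square$

### 3.3. The characterization

We shall assume that

$$\partial_1y\neq0\quad\text{a.e. in }D.\tag{A}$$

This is automatic if $u$ is real analytic. Indeed, $y$ is then analytic on each component of $\Omega_+$ and vanishes on its boundary, so $\partial_1y$ cannot vanish identically there.

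**Theorem 3.3.** *Under (A), the following statements are equivalent.*

(i) *No line in $D$ turns.*

(ii) *For every compact $Q\subset D$, the only $v\in U(Q)$ with $y(v)=y$ is $v=u$.*

(iii) *For every compact $Q\subset D$ and every sequence $\{v_n\}\subset U(Q)$ with $y(v_n)\to y$ in $H^1_0(\Omega)$, we have $v_n\to u$ in $L^2(\Omega)$.*

*Proof.* Clearly (iii) implies (ii), and (ii) implies (i) by Lemma 3.2.

Assume (i), and let $\{v_n\}$ be as in (iii). Let $a_n,q_n$ be given by (2.1), and let $(a,q)$ be any weak* accumulation point of $\{(a_n,q_n)\}$ in $L^\infty$. Then $q\ge0$, and Lemma 2.1(c) gives $\operatorname{div}(ab-q\mathbf e)=0$. By Lemma 3.1, $ab=q\mathbf e$. Since $b_1\ne0$ a.e. in $D$, we obtain $a=0$ and then $q=0$. Thus $c|v_n-u|_{L^2}^2\le\int q_n\,dx\to0$. $\square$

Two comments on the hypotheses follow. First, without (A), condition (i) and $y(v)=y$ still give $W=0$ for $v\in U(Q)$. The only remaining ambiguity is the choice of a root $v$ of the cubic $v-v^3\partial_2y=u-u^3\partial_2y$ on $\{\partial_1y=0\}$.

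Second, for uniqueness it is enough to prescribe the flux through $\partial D$. Precisely, assume (A) and (i), and let $W=\nabla^\perp\psi$ in $D$ with $\psi\in C(\bar D)$ and $\psi=0$ on $\partial D$. For $h>0$, apply Lemma 3.1 with $a$ and $q$ multiplied by the indicator of $\{\psi>h\}$, and then by that of $\{\psi<-h\}$. This gives $|\psi|\le h$, so $v=u$ in $D$.

Away from zeros of $b$, the criterion can be read from the pressure alone.

**Lemma 3.4.** *If a line in $D$ turns, then $\partial_1y$ takes both signs on some vertical segment in $D$. The converse holds if $b\ne0$ in $D$.*

*Proof.* Let $\gamma$ turn. On some compact time interval, $\gamma_1$ has, say, a maximum that exceeds both end values. Let $[t_1,t_2]$ be a component of the set of maximizers. Its image is a vertical segment, possibly a point, and so it has a convex neighbourhood in $D$. Take a regular value of $\gamma_1$ slightly below the maximum. At its last crossing before $t_1$ we have $b_1>0$, and at its first crossing after $t_2$ we have $b_1<0$. Both points lie in the convex neighbourhood and have the same abscissa.

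Conversely, suppose that no line turns. Let $P_\pm$ be the union of the lines that meet $\{\pm b_1>0\}$. These sets are open and disjoint, which implies:

$(**)$ Every connected subset of $D$ on which $b_1$ takes both signs meets a line on which $b_1\equiv0$.

Such a line is vertical. If $b\neq0$ in $D$, it contains every vertical segment in $D$ that it meets. So $b_1$ cannot take both signs on a vertical segment. $\square$

### 3.4. Generic gaps

Let $D_-(u)=\{y>0,\ \partial_2y<0\}$. This set is disjoint from $S_o$, and $b_2>1$ on it.

**Theorem 3.5.** *Among the positive $u\in C^\infty(\bar\Omega)$ with $y(u)\neq0$, those with a turning line in $D_-(u)$ form an open dense set. For each of them the conclusion of Lemma 3.2 holds with $D=D_-(u)$.*

*Proof.* If $u_n\to u$ in $C^\infty(\bar\Omega)$, then Lemma 2.1(a),(b) and interior estimates give $y(u_n)\to y$ in $C^\infty_{\rm loc}(\Omega_+)$. Openness now follows from Lemma 3.4.

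For density, suppose that no line in $D_-(u)$ turns. Extend $y$ by zero and put $G(s)=\max_{x_1}y(x_1,s)$. This function is continuous, compactly supported, and locally Lipschitz where it is positive. So there is an $s$ with $G(s)>0>G'(s)$. At every maximizer of $y(\cdot,s)$ we have $\partial_2y=G'(s)<0$.

Enlarge a component of this set of maximizers slightly. We obtain a horizontal segment in $D_-(u)$ on which $\partial_1y$ takes both signs. By $(**)$, $\partial_1y$ vanishes on a vertical segment centred at some $x^0\in D_-(u)$.

Choose $\zeta\in C_c^\infty(\mathbb R^2)$ such that $\partial_1\partial_2\zeta(0,\cdot)$ takes both signs. With $\varepsilon=e^{-1/r}$, set

$$u^r(x)=u(x)+\varepsilon\,(\Delta\zeta)\Big(\frac{x-x^0}{r}\Big),\qquad z^r(X)=\frac{(y(u^r)-y)(x^0+rX)}{\varepsilon r}.$$

Then $u^r\to u$ in $C^\infty$ as $r\to0$, and $|\nabla z^r|_{L^2}\le C$ by Lemma 2.1(a). In a fixed neighbourhood of $x^0$,

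$$\operatorname{div}\big((u^r)^3\nabla(y(u^r)-y)\big)=\operatorname{div}W_{u^r}.$$

Moreover, $\varepsilon^{-1}W_{u^r}(x^0+rX)\to b_2(x^0)\Delta\zeta(X)\,\mathbf e$ smoothly. By interior estimates, a subsequence of $\{\nabla z^r\}$ converges locally uniformly to a gradient $\nabla z\in L^2(\mathbb R^2)^2$, where $u(x^0)^3\Delta z=b_2(x^0)\partial_2\Delta\zeta$. Liouville's theorem yields

$$\partial_1z=u(x^0)^{-3}\,b_2(x^0)\,\partial_1\partial_2\zeta.$$

Along this subsequence, $\partial_1y(u^r)$ therefore eventually takes both signs on a vertical segment in $D_-(u^r)$. Lemma 3.4 completes the proof. $\square$

## 4. STABILITY FOR THE JOURNAL BEARING

### 4.1. The lateral pressure gradient

In this section we assume that

$$b_1=x_1\beta\quad\text{in }\Omega_+,\qquad\text{with }0<\beta\in C^\infty(\Omega_+).\tag{B}$$

Then (A) holds with $D=\Omega_+$, and no line turns. The next lemma covers, after a translation, the gap $1+\frac12\cos(2\pi x_2)$ of [12, Ex. 5.3.1].

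**Lemma 4.1.** *If $\Omega=(-\ell,\ell)\times(0,1)$ and $u$ depends only on $x_2$, then (B) holds.*

*Proof.* By uniqueness, $y$ is even in $x_1$. We use the moving plane argument. For $0<\mu<\ell$, let $y^\mu(x)=y(2\mu-x_1,x_2)$ on $\Sigma=(\mu,\ell)\times(0,1)$. Then $\phi=(y-y^\mu)^+\in H^1_0(\Sigma)$ and $y-\phi\in K$. Hence

$$\int J(u,\nabla y)\cdot\nabla\phi\,dx\ge0\ge\int J(u,\nabla y^\mu)\cdot\nabla\phi\,dx,$$

which forces $\phi=0$. Thus $\partial_1y\le0$ for $x_1>0$.

In $\Omega_+$ we have $\operatorname{div}(u^3\nabla\partial_1y)=0$. The derivative $\partial_1y$ does not vanish identically on a component of $\Omega_+\cap\{x_1>0\}$, since $y$ reaches zero on every horizontal ray to the right. The strong maximum principle gives $\partial_1y<0$ there. Hopf's lemma gives $\partial_1^2y<0$ on $\Omega_+\cap\{x_1=0\}$, and (B) follows. $\square$

### 4.2. The Hölder estimate

Put $\omega(\delta)=\delta^{1/3}\log(2+1/\delta)$ and $\omega(0)=0$.

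**Theorem 4.2.** *Let (B) hold, and let $Q\subset\Omega_+$ be compact.*

(a) *Every $v\in U(Q)$ satisfies $|v-u|_{L^2}\le C\,\omega\big(|y(v)-y|_{H^1_0}\big)$.*

(b) *Suppose that the interior of $Q$ contains a point $x^0$ with $x^0_1=0$ and $b(x^0)\ne0$, for example a maximum point of $y$. Then there are smooth $v_n\in U(Q)$ with*

$$0<\delta_n=|y(v_n)-y|_{H^1_0}\to0,\qquad |v_n-u|_{L^2}\ge c\,\delta_n^{1/3}.$$

*Proof.* (a) Let $\delta=|y(v)-y|_{H^1_0}$. By Theorem 3.3 and the boundedness of $U$, we may assume that $\delta$ is positive and small. Put $r=\delta^{2/3}$ and $\Lambda=\log(1/r)$.

Replace $b$ by $\eta b+(1-\eta)(x_1,0)$, where $\eta\in C_c^\infty(\Omega_+)$, $0\le\eta\le1$, and $\eta=1$ on $Q$. This does not affect the identity $W=ab-q\mathbf e$. The new field is smooth and globally Lipschitz, and $b_1=x_1\beta$ with $c\le\beta\le C$ on $\mathbb R^2$.

Extend $\psi$ and $E$ from Lemma 2.1(c) by zero, and mollify at scale $r$. We obtain

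$$\nabla\psi_r=a_r(b_2,-b_1)-(q_r,0)+\mathcal E,\qquad|\mathcal E|\le Cr+|E|_r.\tag{4.1}$$

All terms are supported in a fixed square $R'=[-L,L]^2$.

Let $\gamma$ be a Lipschitz graph, over any direction, with bounded length and Lipschitz constant. The mollification $k$ of arc length on $\gamma$ satisfies $|k|_{L^1}\le C$ and $|k|_{L^\infty}\le C/r$. Hence $|k|_{L^2}\le Cr^{-1/2}$, and

$$\int_\gamma|\mathcal E|\,ds\le Cr+C\delta r^{-1/2}\le Cr.\tag{4.2}$$

Along a line, $\frac{d}{dt}b=(Db)\,b$. Over a sufficiently short fixed time, the velocity thus differs from its initial value by at most half the length of that value. So (4.2) applies to every such piece of a line in $\{|x_1|\le L\}$.

We first bound $\psi_r$. For $|x_1|\le r$, (4.1) gives $|\partial_2\psi_r|\le Cr+|\mathcal E|$. Integrating vertically and using (4.2), we get

$$|\psi_r|\le Cr\quad\text{for }|x_1|\le r.\tag{4.3}$$

Now let $r<x_1<L$. Since $\dot x_1\ge cx_1$, the line through $x$ travels from $\{x_1=r\}$ to $\{x_1=L\}$ in time at most $C\Lambda$. Along it,

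$$\frac{d}{dt}\psi_r=-b_1q_r+b\cdot\mathcal E\le|b|\,|\mathcal E|.$$

By (4.2), $\psi_r$ increases by at most $Cr\Lambda$ over any subarc. Its initial value is at most $Cr$, and its final value is zero. This gives both an upper and a lower bound. For $x_1<-r$ we argue in the same way with $-\psi_r$. Altogether,

$$|\psi_r|\le Cr\Lambda\quad\text{in }\mathbb R^2.\tag{4.4}$$

We next bound $q$. On $\{|x_1|>r\}$, (4.1) yields

$$q_r=-\partial_1\psi_r-\frac{b_2}{b_1}\,\partial_2\psi_r+\frac{b\cdot\mathcal E}{b_1}.$$

Integrate over $R'\cap\{|x_1|>r\}$. The first term contributes $O(r)$ by (4.3). In the second we integrate by parts in $x_2$. Since $|\partial_2(b_2/b_1)|\le C/|x_1|$, it contributes $O(r\Lambda^2)$ by (4.4). The third is bounded by

$$C\int_{R'\cap\{|x_1|>r\}}\frac{r+|E|_r}{|x_1|}\,dx\le Cr\Lambda+C\delta r^{-1/2}\le Cr\Lambda.$$

Finally, the strip $\{|x_1|\le r\}$ contributes $O(r)$, because $q_r$ is bounded. Therefore

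$$c|v-u|_{L^2}^2\le\int q\,dx=\int q_r\,dx\le Cr\Lambda^2,$$

which is the assertion.

(b) Fix a nonzero $\zeta\in C_c^\infty(\mathbb R^2)$, small in $C^1$ and supported near $x^0$. Put $\psi(x)=r\zeta(x_1/r,x_2)$. The map $z\mapsto z-z^3\partial_2y$ has derivative $b_2$ at $z=u$, and $b_2\neq0$ near $x^0$. By the implicit function theorem, there is a smooth $v\in U(Q)$ with

$$(W_v)_2=\partial_1\psi,\qquad c|\partial_1\psi|\le|v-u|\le C|\partial_1\psi|.$$

In particular $|v-u|_{L^2}\ge cr^{1/2}$. On the other hand, $W_v-\nabla^\perp\psi=(ab_1+\partial_2\psi,0)$ is $O(r)$ and is supported in a set of area $O(r)$. Since $\nabla^\perp\psi$ is orthogonal to gradients, Lemma 2.1(a) gives $|y(v)-y|_{H^1_0}\le Cr^{3/2}$. This quantity is positive by (a). Let $r\to0$. $\square$

We do not determine the optimal power of the logarithm.

### 4.3. Least squares methods

Part (a) below requires no penalty term. Part (b) gives a rate for the functional of [12], with pointwise bounds and without a source condition.

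**Corollary 4.3.** *Let (B) hold, let $Q\subset\Omega_+$ be compact, and let $0<\delta\le1$.*

(a) *If $|y_d-y|_{H^1_0}\le\delta$, then every $v\in U(Q)$ with $|y(v)-y_d|_{H^1_0}\le2\delta$ satisfies $|v-u|_{L^2}\le C\omega(\delta)$.*

(b) *If $|y_d-y|_{L^2}\le\delta$, $\alpha=\delta^2$ and $k\in\{1,2\}$, then every minimizer $v$ of*

$$\tfrac12|y(v)-y_d|_{L^2}^2+\tfrac\alpha2|v|_{H^k}^2\quad\text{over }U(Q)\cap H^k(\Omega)$$

*satisfies $|v-u|_{L^2}\le C\omega(\delta^{1/2})$.*

*Proof.* Part (a) follows from Theorem 4.2. In (b), comparison with $u$ gives $|v|_{H^1}\le C$ and $|y(v)-y|_{L^2}\le C\delta$. Hence $|\operatorname{div}W|_{L^2}\le C$, and integration by parts in Lemma 2.1(a) yields $|y(v)-y|_{H^1_0}^2\le C\delta$. Apply Theorem 4.2 again. $\square$

The stability in Theorem 4.2 is a nonlinear effect. Near a point where $b\ne0$, let $s$ be a first integral of $b$ with $\nabla s\neq0$, let $\varphi$ be a cutoff function, and put $w_n=\varphi\sin(ns)$. Then

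$$\operatorname{div}(w_nb)=\sin(ns)\operatorname{div}(\varphi b)\to0\quad\text{in }H^{-1}(\Omega),$$

although $w_n\not\to0$ in $L^2(\Omega)$. The linearized problem is therefore unstable, and it is the sign of $q$ that excludes these oscillations in the nonlinear one. For abstract discussions of such discrepancies see [9, 17].

## 5. REGULAR GAPS

### 5.1. Continuous competitors

The dents of Lemma 3.2 have jumps, so they do not belong to the class $H^2(\Omega)\subset C(\bar\Omega)$ used in [12]. For continuous gaps we need Bony's theorem [4]. It states that a closed set $S$ is invariant under a locally Lipschitz field $b$, provided that $b(x^0)\cdot\nu=0$ whenever an open ball disjoint from $S$ touches $S$ at $x^0$ with normal $\nu$.

**Theorem 5.1.** *Let $v\in U(Q)$ be continuous, with $y(v)=y$. Then $\operatorname{supp}(v-u)$ is a union of complete skin friction lines. In particular, $v=u$ if no line remains in $Q$ for all times, for instance if $b_2>0$ on $Q$.*

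*Proof.* We have $W=(v-u)\tilde b$, where $\tilde b=\mathbf e-(u^2+uv+v^2)\nabla y$ is continuous. By Lemma 2.1(c), $W=\nabla^\perp\psi$ with $\psi\in C^1$, and so $\tilde b\cdot\nabla\psi=0$.

Let a ball $B$ disjoint from $S=\operatorname{supp}(v-u)$ touch $S$ at $x^0$. Then $\psi$ is constant in $B$, and $\tilde b(x^0)=b(x^0)$. Suppose that this vector is transversal to $\partial B$. By Peano's theorem, every point near $x^0$ is joined to $B$ by an integral curve of $\tilde b$. Hence $\psi$ is constant near $x^0$. As $\tilde b\ne0$ there, $v=u$ near $x^0$, which contradicts $x^0\in S$. Bony's theorem now applies. $\square$

### 5.2. An example with smooth gaps

**Theorem 5.2.** *For every $\Omega$ there are a positive $u\in C^\infty(\bar\Omega)$ and a compact set $Q\subset\Omega_+\setminus S_o$ such that $U(Q)$ contains an infinite-dimensional family of smooth gaps with pressure $y(u)$.*

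*Proof.* We first build a groove containing closed skin friction lines. We then extend it to a solution of (1.1), and finally change the gap along the closed lines.

*Step 1: the groove.* Assume that $\bar B_{5\rho}\subset\Omega$, where balls are centred at the origin and $\rho<1/20$. Choose $y_0\in C_c^\infty(\mathbb R^2)$, positive in $\Omega$ and zero outside, with $y_0=1+x_2+x_1x_2$ in $B_{5\rho}$. Choose a smooth $\sigma:\mathbb R\to[0,2\rho]$, supported in $[-2\rho,2\rho]$ and equal to $2\rho$ on $[-\rho,\rho]$.

There is a $\kappa>0$ with the following property. If $\tilde y\in C_c^\infty(\mathbb R^2)$ and $|\tilde y|_{C^3}\le\kappa$, then the two problems

$$\operatorname{div}J(z_\pm,\nabla\tilde y)=0,\qquad z_\pm=1\ \text{ on }\{x_2=\pm\sigma(x_1)\}\tag{5.1}$$

have smooth positive solutions in a horizontal strip containing $\bar\Omega$. Indeed, their characteristic system is $C^1$-close to $\dot x=\mathbf e$, $\dot z=0$ on bounded ranges of $z$.

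Fix $\tau\in(0,1/3)$ with $\tau|y_0|_{C^3}<\kappa$, and $M>0$ with $3\tau(1+M)^2>1$. Let $\eta$ be smooth and even, with support $[-1,1]$, equal to $1$ on $[-\frac12,\frac12]$, and with $\eta'<0$ on $(\frac12,1)$. Put

$$V(x)=1+M\eta(x_1/\varepsilon)\,\eta(2x_2/\rho).$$

Let $Y$ solve $\operatorname{div}J(V,\nabla Y)=0$ in $B_{5\rho}$, with $Y=\tau y_0$ on $\partial B_{5\rho}$. By uniqueness, $Y-\tau$ is odd in $x_2$.

As $\varepsilon\to0$, we have $V\to1$ in every $L^p$ with $p<\infty$. Since $y_0$ is harmonic in $B_{5\rho}$, it follows that $Y\to\tau y_0$ in $H^1$, and uniformly by [11, Th. 8.16]. In $B_{5\rho}\setminus\bar B_{3\rho/4}$ the function $Y$ is harmonic, so the convergence there is locally smooth.

In a fixed square around the origin, $V$ does not depend on $x_2$. Each $\partial_2^jY$ then solves $\operatorname{div}(V^3\nabla\partial_2^jY)=0$, and by Caccioppoli's inequality it is bounded in $H^1_{\rm loc}$ uniformly in $\varepsilon$. The function $h=V^3\partial_1Y$ satisfies $\partial_1h=-V^3\partial_2^2Y$, so each $\partial_2^jh$ is bounded in $H^1_{\rm loc}$ as well. A family of functions that are bounded in $H^1$ together with their $x_2$-derivatives is equicontinuous on squares. We conclude that

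$$\partial_2Y\to\tau(1+x_1),\qquad V^3\partial_1\partial_2Y\to\tau,\qquad\text{uniformly near the origin}.\tag{5.2}$$

Consider $b=\mathbf e-3V^2\nabla Y$ on the axis $\{x_2=0\}$. By symmetry, $b_1=\partial_1b_1=\partial_2b_2=0$ there. For small $\varepsilon$, (5.2) gives $b_2(0,0)<0<b_2(\varepsilon,0)$. So $b$ has a zero $x^*=(x_1^*,0)$ with $0<x_1^*<\varepsilon$.

Since $3\tau V(x^*)^2\to1$, the ratio $x_1^*/\varepsilon$ converges to a point of $(\frac12,1)$. At $x^*$ we therefore have

$$\partial_2b_1=-3V^2\partial_1\partial_2Y<0,\qquad \partial_1b_2=-6V\partial_1V\,\partial_2Y-3V^2\partial_1\partial_2Y\ge c/\varepsilon-C>0.$$

The eigenvalues of $Db(x^*)$ are nonzero and purely imaginary, so nearby lines wind around $x^*$. In particular, arbitrarily close to $x^*$ there is an arc $\gamma$ of a line that leaves the axis transversally, runs through $\{x_2>0\}$, and returns transversally to the axis on the other side of $x^*$.

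*Step 2: extension.* Take $\chi\in C_c^\infty(B_{5\rho})$ with $\chi=1$ on $B_{4\rho}$. Let $\tilde\chi$ be smooth, equal to $\chi$ outside $B_\rho$, and zero near $\bar B_{3\rho/4}$. Put

$$y=\tau y_0+\chi(Y-\tau y_0),\qquad\tilde y=\tau y_0+\tilde\chi(Y-\tau y_0).$$

Fix $\varepsilon$ so small that Step 1 applies, $y>0$ in $\Omega$, and $|\tilde y|_{C^3}\le\kappa$. With $z_\pm$ from (5.1), define

$$u=z_\pm\ \text{ where }\pm x_2\ge\sigma(x_1),\qquad u=V\ \text{ where }|x_2|<\sigma(x_1).$$

The first two regions avoid $\bar B_\rho$, so $\tilde y=y$ near them. The third lies in $B_{3\rho}$, where $y=Y$.

These pieces fit together smoothly. Near points of the two graphs with $|x_1|\le2\rho$, the function $y$ is harmonic, and local uniqueness for (5.1) gives $z_\pm=1=V$. Near points of the graphs with $|x_1|>2\rho$, it gives $z_+=z_-$. Hence $u$ is smooth and positive, and $\operatorname{div}J(u,\nabla y)=0$ in $\Omega$. Since $y\in K$, we have $y=y(u)$. Near $x^*$ we have $(u,y)=(V,Y)$ and $\partial_2y>0$.

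*Step 3: the other gaps.* Let $I$ be a short interval of the axis around the initial point of $\gamma$, and let $\varphi\in C_c^\infty(I)$ be small in $C^1$. Solve $\operatorname{div}J(v,\nabla y)=0$ in a neighbourhood of $\gamma$, with $v=u+\varphi$ on $I$. Then $v=u$ outside the tube swept by the lines through $\operatorname{supp}\varphi$.

Because $y-\tau$ is odd in $x_2$, the function $v(x_1,-x_2)$ solves the same equation near both ends of $\gamma$, with the same values on the axis. The axis is non-characteristic at both ends. By local uniqueness, $v$ is even in $x_2$ there.

Restrict $v$ to $\{x_2\ge0\}$, reflect it evenly, and extend it by $u$. The result is smooth and satisfies $\operatorname{div}W_v=0$. It differs from $u$ only in a fixed closed annulus $Q$ near $x^*$, on which $y>0$ and $\nabla y\ne0$. Lemma 2.1(a) gives $y(v)=y$, and different functions $\varphi$ give different gaps. $\square$

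Thus exact data, together with the values of the gap near $\partial\Omega\cup S_o$, need not determine the gap in any Sobolev class.

## REFERENCES

[1] G. Alessandrini, An identification problem for an elliptic equation in two variables. *Ann. Mat. Pura Appl.* **145** (1986) 265–295.

[2] G. Bayada and M. El Alaoui Talibi, Control by coefficients in a variational inequality: the inverse elastohydrodynamic lubrication problem. *Nonlinear Anal. Real World Appl.* **1** (2000) 315–328.

[3] A. Bonito, A. Cohen, R. DeVore, G. Petrova and G. Welper, Diffusion coefficients estimation for elliptic partial differential equations. *SIAM J. Math. Anal.* **49** (2017) 1570–1592.

[4] J.-M. Bony, Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés. *Ann. Inst. Fourier* **19** (1969) 277–304.

[5] R.M. Colombo and V. Perrollaz, Initial data identification in conservation laws and Hamilton–Jacobi equations. *J. Math. Pures Appl.* **138** (2020) 1–27.

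[6] C.M. Dafermos, The second law of thermodynamics and stability. *Arch. Rational Mech. Anal.* **70** (1979) 167–179.

[7] D. Dowson and G.R. Higginson, A numerical solution to the elasto-hydrodynamic problem. *J. Mech. Eng. Sci.* **1** (1959) 6–15.

[8] M. El Gadari and M. Hajjam, The non-unicity of the film thickness in the hydrodynamic lubrication: novel approach generating equivalent micro-grooves and roughness. *Int. J. Appl. Mech. Eng.* **26**, no. 3 (2021) 44–61.

[9] H.W. Engl, K. Kunisch and A. Neubauer, Convergence rates for Tikhonov regularisation of non-linear ill-posed problems. *Inverse Problems* **5** (1989) 523–540.

[10] H.P. Evans and R.W. Snidle, Inverse solution of Reynolds' equation of lubrication under point-contact elastohydrodynamic conditions. *J. Lubr. Technol.* **103** (1981) 539–546.

[11] D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd edn. Springer, Berlin (1983).

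[12] M. Hintermüller, Inverse coefficient problems for variational inequalities: optimality conditions and numerical realization. *ESAIM: M2AN* **35** (2001) 129–152.

[13] S. Hubmer, S. Kindermann and E. Sherina, On a PDE-based material parameter identification problem with contact constraints. Preprint, arXiv:2605.08514 (2026).

[14] K. Ito and K. Kunisch, On the injectivity and linearization of the coefficient-to-solution mapping for elliptic boundary value problems. *J. Math. Anal. Appl.* **188** (1994) 1040–1066.

[15] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*. Academic Press, New York (1980).

[16] G.R. Richter, An inverse problem for the steady state diffusion equation. *SIAM J. Appl. Math.* **41** (1981) 210–221.

[17] E. Schock, Non-linear ill-posed equations: counter-examples. *Inverse Problems* **18** (2002) 715–717.
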